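\documentclass[11pt,letterpaper,nosumlimits]{amsart}
\usepackage{amssymb,mathtools,enumerate,url}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Grothendieck constant and fast matrix multiplication]{Grothendieck constant is asymptotically attained by fast matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every decomposition $\mu_{l,m,n}=\sum_{r=1}^R X_r\otimes M_r\otimes Y_r$ of the matrix multiplication tensor over $\R$ or $\C$ obeys two lower bounds,
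\[
R\ge mn\qquad\text{and}\qquad \sum_{r=1}^R\|X_r\|_{1,2}\|M_r\|_{\infty,1}\|Y_r\|_{2,\infty}\ge \frac{lmn}{K_G},
\]
the first by linear algebra and the second by Grothendieck's inequality. We show that a single decomposition meets both, up to a factor $1+o(1)$, when $l\to\infty$ and $l\le\min(m,n)^\alpha$ for a fixed $\alpha<1/22$. In these thin formats one algorithm therefore attains, asymptotically, both the tensor rank and Grothendieck's constant. The corresponding statement for Frobenius norms is false. For $n\times n$ matrices we bring the sum above down to $(1+o(1))n^3/K_G$ with $O(n^{2.71})$ terms, and to $(1+o(1))n^3$ with $O(n^{2.33})$ terms. In the square case we do not reach the exponent of matrix multiplication.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\F=\R$ or $\C$, and write $\|A\|_{p,q}$ for the norm of a matrix as an operator from $\ell_p$ to $\ell_q$. Grothendieck's inequality \cite{Gro,LP} says that
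\begin{equation}\label{eq:GI}
|\tr(XMY)|\le K_G\,\|X\|_{1,2}\|M\|_{\infty,1}\|Y\|_{2,\infty}
\end{equation}
for all $X\in\F^{l\times m}$, $M\in\F^{m\times n}$, $Y\in\F^{n\times l}$ and all $l,m,n$. Here $\|X\|_{1,2}$ is the largest Euclidean norm of a column of $X$, and $\|Y\|_{2,\infty}$ is the largest Euclidean norm of a row of $Y$. The best constant $K_G=K_G^\F$ lies strictly between $1$ and $2$. See \cite{Pisier} for its history and its uses in analysis, physics, and computer science.

The trilinear form in \eqref{eq:GI} is given by the matrix multiplication tensor $\mu_{l,m,n}=\sum_{i,j,k}E_{ij}\otimes E_{jk}\otimes E_{ki}$. A \emph{decomposition} of \emph{size} $R$,
\begin{equation}\label{eq:dec}
\mu_{l,m,n}=\sum_{r=1}^R X_r\otimes M_r\otimes Y_r\in\F^{l\times m}\otimes\F^{m\times n}\otimes\F^{n\times l},
\end{equation}
is an algorithm that multiplies an $m\times l$ matrix by an $l\times n$ matrix with $R$ multiplications. The least size is the tensor rank, and $\rank(\mu_{n,n,n})=n^{\omega+o(1)}$ defines the exponent $\omega$. Strassen's bound $\omega\le\log_27$ \cite{Str69} has been lowered many times, recently to $9/4$ \cite{OAI}. For thin products the exponent is known exactly. Brockett and Dobkin \cite{BD} showed that $\mu_{l,n,n}$ has rank $(1+o(1))n^2$ when $l$ grows slowly. Coppersmith \cite{Cop} obtained $n^{2+o(1)}$ for $l\le n^{0.17}$, a range since extended to $l\le n^{0.465}$ \cite{OAI2}.

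Zhang, Friedland, and Lim \cite{ZFL} pointed out that $\omega$ and $K_G$ measure the same tensor, one through its rank and the other through its norm $\|\mu_{l,m,n}\|_{1,2,\infty}$, which is the best constant in \eqref{eq:GI} for given $l,m,n$. They hoped that this would bring the two subjects into contact. It is not clear, however, that the two extremal problems have anything in common beyond the tensor. One is solved by a decomposition and the other by a single triple $(X,M,Y)$.

Duality lets us compare them. Put $\gamma(X,M,Y)=\|X\|_{1,2}\|M\|_{\infty,1}\|Y\|_{2,\infty}$, and call $\gamma=\sum_r\gamma(X_r,M_r,Y_r)$ the \emph{growth factor} of \eqref{eq:dec}. The $M_r$ must span $\F^{m\times n}$, and $\sum_r\tr(X_rM_rY_r)=lmn$. Hence
\begin{equation}\label{eq:two}
R\ge mn\qquad\text{and}\qquad \gamma\ge lmn/K_G .
\end{equation}
The second bound is equivalent to Grothendieck's inequality (Proposition~\ref{prop:dual}). The conventional algorithm has $R=\gamma=lmn$, so it meets neither bound when $l\ge2$.

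Can one decomposition meet both? Growth factors for general norms were introduced by Dai and Lim \cite{DL} as a measure of numerical stability. For Euclidean norms they studied an algorithm for multiplying complex numbers that is optimal in both size and growth factor, and noted that such a coincidence should not be expected in general. The growth factors of schemes of Strassen's type are optimized in \cite{DPS}, where they remain above that of the conventional algorithm by a power of $n$. Related norm estimates for aggregation schemes are given in \cite{SB}. Our main result is that for Grothendieck's norms and thin products the answer is asymptotically yes.

\begin{theorem}[Rank and Grothendieck constant together]\label{thm:thin}
Let $0<\alpha<1/22$ and $\eps>0$. If $l$ is sufficiently large in terms of $\alpha,\eps$, and $l\le\min(m,n)^\alpha$, then $\mu_{l,m,n}$ has a decomposition over $\F$ with
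\[
R\le(1+\eps)\,mn\qquad\text{and}\qquad \gamma\le(1+\eps)\,lmn/K_G^\F .
\]
\end{theorem}

Such an algorithm consists mostly of near-extremizers of \eqref{eq:GI}. Indeed, by Markov's inequality, the terms with $|\tr(X_rM_rY_r)|<(1-\sqrt\eps)K_G\,\gamma(X_r,M_r,Y_r)$ carry at most a fraction $\sqrt\eps$ of $\gamma$.

For square products we attain Grothendieck's constant with an algorithm faster than Strassen's. If we give up the constant factor $K_G$, we can go much faster.

\begin{theorem}[Square products]\label{thm:square}
Let $\eps>0$. For all sufficiently large $n$, the tensor $\mu_{n,n,n}$ has decompositions over $\F$ with
\begin{enumerate}[\upshape (i)]
\item $R\le n^{2.71}$ and $\gamma\le(1+\eps)n^3/K_G^\F$;
\item $R\le n^{\log_25+\eps}$ and $\gamma\le(1+\eps)n^3$, where $\log_25=2.3219\ldots$.
\end{enumerate}
Moreover, if $0<\alpha\le\log_{16}3=0.396\ldots$ is fixed, $l=\lceil n^\alpha\rceil$, and $n$ is sufficiently large, then $\mu_{l,n,n}$ has a decomposition with $R\le n^{2+\eps}$ and $\gamma\le(1+\eps)ln^2$.
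\end{theorem}

The choice of norms matters in Theorem~\ref{thm:thin}. The least value of the Frobenius growth factor $\gamma_F=\sum_r\|X_r\|_F\|M_r\|_F\|Y_r\|_F$ is $lmn$ \cite{Derksen}, and it cannot be approached at nearly minimal size in those formats.

\begin{theorem}[Failure for Frobenius norms]\label{thm:frob}
If $l\ge2$, then no decomposition of $\mu_{l,m,n}$ has both $R\le1.04\,mn$ and $\gamma_F\le1.04\,lmn$.
\end{theorem}

Theorem~\ref{thm:thin} is proved in Sections~\ref{sec:frame} and \ref{sec:thin}, Theorem~\ref{thm:square} in Section~\ref{sec:square}, and Theorem~\ref{thm:frob} in Section~\ref{sec:frob}. The constructions that reach $K_G$ start from an unspecified near-extremizer of \eqref{eq:GI}. They neither use nor improve numerical bounds on $K_G$.

\section{Growth factor and Strassen's tensor}\label{sec:prelim}

The following standard symmetrization explains the second bound in \eqref{eq:two}. It produces decompositions of enormous size.

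\begin{proposition}\label{prop:dual}
The least growth factor of a decomposition of $\mu_{l,m,n}$ is $lmn/\|\mu_{l,m,n}\|_{1,2,\infty}$.
\end{proposition}

\begin{proof}
The lower bound follows from $\sum_r\tr(X_rM_rY_r)=lmn$. If $P,Q,S$ are independent uniformly random signed permutation matrices, then
\[
\E\,(PXQ^\tp\otimes QMS^\tp\otimes SYP^\tp)=\frac{\tr(XMY)}{lmn}\,\mu_{l,m,n}.
\]
Apply this to a triple attaining $\|\mu_{l,m,n}\|_{1,2,\infty}$.
\end{proof}

We write $\boxtimes$ for the Kronecker product of matrices. Applied in each of the three factors, it gives $\mu_{l,m,n}\boxtimes\mu_{a,b,c}=\mu_{la,mb,nc}$. The next lemma allows us to work in special dimensions.

\begin{lemma}\label{lem:block}
A decomposition of $\mu_{a,b,c}$ yields one of $\mu_{l,m,n}$ whose size and growth factor are at most $\lceil l/a\rceil\lceil m/b\rceil\lceil n/c\rceil$ times as large.
\end{lemma}

\begin{proof}
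Pad the three index sets, split them into blocks, use one copy of the decomposition for each triple of blocks, and delete the padding. Inserting zero rows or columns, or passing to a submatrix, increases none of the three norms.
\end{proof}

\section{Nearly minimal frames of Grothendieck extremizers}\label{sec:frame}

We first solve the problem obtained from \eqref{eq:dec} by contracting the index of length $l$.

\begin{proposition}\label{prop:frame}
For every $\eps>0$ there are integers $l_0,m_0$ and at most $(1+\eps)m_0^2$ triples $X_r\in\F^{l_0\times m_0}$, $M_r\in\F^{m_0\times m_0}$, $Y_r\in\F^{m_0\times l_0}$ such that
\begin{equation}\label{eq:frame}
\sum_rM_r\otimes(Y_rX_r)^\tp=\sum_{j,k}E_{jk}\otimes E_{jk},\qquad
\sum_r\gamma(X_r,M_r,Y_r)\le(1+\eps)\frac{m_0^2}{K_G}.
\end{equation}
\end{proposition}

We will take the $m_0^2$ translates of one triple. In the Fourier basis, the identity in \eqref{eq:frame} then forces $M$ to be the entrywise reciprocal of $(YX)^\tp$. A few extra terms free $M$ on the small set where $(YX)^\tp$ nearly vanishes, and we use this freedom to make $M$ close to an extremizer in the $(\infty,1)$-norm.

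The error is controlled by the next lemma, a form of the linearization principle familiar from kernel random matrices \cite{CS}. A standard Gaussian vector $z\in\F^a$ has $\E zz^*=I$, and is circularly symmetric if $\F=\C$.

\begin{lemma}\label{lem:kernel}
Let $\beta:\F^{a}\times\F^{a}\to\F^2$ be real-bilinear, let $z_i,z_i'$ be independent standard Gaussian vectors, and let $\Gamma$ be a centered Gaussian vector with the real covariance of $\beta(z_1,z_1')$. Let $g:\F^2\to\F$ be continuous, odd, and of at most linear growth. Suppose that $g(\Gamma)$ is uncorrelated with every real-linear function of $\Gamma$. Then the integral operator on Gaussian $L^2(\F^{ad})$ with kernel
\[
K_d(z,z')=g\Bigl(d^{-1/2}\sum_{i=1}^d\beta(z_i,z_i')\Bigr)
\]
has operator norm $o(d^{-1/2})$ as $d\to\infty$ through even integers.
\end{lemma}

\begin{proof}
The operator commutes with the sign changes $z\mapsto\sigma z=(\sigma_iz_i)_i$, $\sigma\in\{\pm1\}^d$. It is therefore an orthogonal sum of blocks $K_S$, $S\subseteq\{1,\dots,d\}$, where $K_S$ acts on the functions that are odd in $z_i$ for $i\in S$ and even in the other $z_i$. Since $g$ is odd, $K_S=0$ when $|S|$ is even. Let $w_j=\sum_{|S|=j}\|K_S\|_{HS}^2$. By permutation symmetry,
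\begin{equation}\label{eq:mult}
\|K_S\|^2\le w_{|S|}\Big/\binom d{|S|}.
\end{equation}

Take the $\sigma_i$ independent with mean $\rho\in[0,1]$. Then $\sum_j\rho^jw_j=\E\,K_d(\sigma z,z')\overline{K_d(z,z')}$. By the central limit theorem, with uniform integrability supplied by bounded fourth moments, this converges to
\[
\Psi(\rho)=\E\,g\bigl(\rho\Gamma+\sqrt{1-\rho^2}\,\Gamma'\bigr)\overline{g(\Gamma)}=\sum_{j\ge3}\rho^j\|g_j\|_2^2 .
\]
Here $\Gamma'$ is an independent copy of $\Gamma$, and $g_j$ is the Hermite component of $g$ of degree $j$. The components of degree $0,1,2$ vanish by hypothesis.

For $0<\rho<1$ it follows that
\[
\limsup_d w_1\le\Psi(\rho)/\rho,\qquad \limsup_d w_{d-1}\le\Psi(1)-\Psi(\rho).
\]
Letting $\rho\to0$ and $\rho\to1$ respectively shows that $w_1,w_{d-1}\to0$. Every other odd $j\le d$ has $\binom dj\ge\binom d2$ and $w_j\le\Psi(1)+o(1)$. So \eqref{eq:mult} gives $\max_S\|K_S\|^2=o(1/d)$.
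\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Choose $X_0,M_0,Y_0$, with $M_0$ square of order $a_0$, such that
\[
\|X_0\|_{1,2}=\|Y_0\|_{2,\infty}=\tr(X_0M_0Y_0)=1,\qquad \|M_0\|_{\infty,1}\le(1+\eps/2)/K_G .
\]
Put $G_0=(Y_0X_0)^\tp$ and $c=\|G_0\|_F$. We will choose a small $\eta>0$, then a large even $d$, and then a large power of two $m$.

\smallskip\noindent\textsc{Step 1: The kernel.} On $\F^{a_0}\times\F^{a_0}$ define
\[
\beta(z,z')=\bigl(c^{-1}z^\tp\overline{G_0}\,\overline{z'},\;\; z^\tp(cM_0-c^{-1}\overline{G_0})\,\overline{z'}\bigr).
\]
For standard Gaussian $z,z'$ the first coordinate has variance $1$. The two coordinates are uncorrelated because $\sum_{j,k}(M_0)_{jk}(G_0)_{jk}=1$. Their joint law is invariant under multiplication by unimodular scalars. Hence the vector $\Gamma=(s,t)$ of Lemma~\ref{lem:kernel} has independent coordinates, with $s$ standard Gaussian. In particular $\Pr(|s|\le\eta)\le\eta$.

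Let $\varphi\ge0$ be a continuous function of $|s|$ that vanishes for $|s|\ge\eta$ and has $\E\varphi(s)=1$. Set
\[
f(s,t)=\frac{s}{\max(|s|^2,\eta^2)}+t\varphi(s),\qquad p=1-\E\min(1,|s|^2/\eta^2)\in[0,\eta].
\]
Then
\begin{equation}\label{eq:f}
\bar sf(s,t)=1\quad\text{if }|s|\ge\eta,\qquad\quad \E|1-\bar sf(s,t)|\le\eta(1+\E|t|).
\end{equation}
We also have $\E f\bar s=1-p$ and $\E f\bar t=\E|t|^2$. So
\[
g(s,t)=f(s,t)-(1-p)s-t
\]
satisfies $\E g\bar s=\E g\bar t=0$. Over $\C$ we have $\E gs=\E gt=0$ as well, by circular symmetry. Thus Lemma~\ref{lem:kernel} applies to $g$.

\smallskip\noindent\textsc{Step 2: A Fourier sample.} Put $a=da_0$. Index $\F^m$ by a vector space over $\Z_2$. Let $W$ be the symmetric orthogonal Walsh matrix, with columns $w_\xi=m^{-1/2}((-1)^{\xi\cdot u})_u$. Let $P\in\F^{m\times a}$ have independent rows, each a uniformly random standard basis vector times a random sign, or times a random fourth root of unity if $\F=\C$. Let $z_\xi^\tp$ be the rows of $\sqrt a\,WP$, and let $\nu_m$ be the empirical distribution of the $z_\xi$.

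Two distinct characters agree at exactly half of the points. So for $\xi\ne\xi'$ the pair $(z_\xi,z_{\xi'})$ has the law of $(A+B,A-B)$, where $A$ and $B$ are independent, and each is $\sqrt{a/m}$ times a sum of $m/2$ rows of $P$. As $m\to\infty$ this pair tends to two independent standard Gaussian vectors, and each of its moments stays bounded.

By Chebyshev's inequality, $\int\psi\,d\nu_m$ therefore converges in probability to the Gaussian integral of $\psi$, for every continuous $\psi$ of polynomial growth. A diagonal choice gives deterministic matrices $P$, one for each $m$, such that $\nu_m$ converges to Gaussian measure weakly and with all moments, and every column of $P$ has $(1+o(1))m/a$ nonzero entries.

Split $z_\xi$ into $d$ blocks $z_{\xi,i}\in\F^{a_0}$, and define $m\times m$ matrices $\mathbf s,\mathbf t$ by
\[
(\mathbf s_{\xi\xi'},\mathbf t_{\xi\xi'})=d^{-1/2}\sum_{i=1}^d\beta(z_{\xi,i},z_{\xi',i}).
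\]
Let $\mathbf f$ and $\mathbf g$ be obtained by applying $f$ and $g$ entrywise. The quantity $m^{-2q}\tr(\mathbf g\mathbf g^*)^q$ is the integral against $\nu_m^{\otimes2q}$ of a continuous function of polynomial growth, so it tends to $\tr(K_dK_d^*)^q$. As $q$ is arbitrary and $K_d$ is Hilbert--Schmidt,
\begin{equation}\label{eq:g}
\limsup_{m\to\infty}\|\mathbf g\|_{2,2}/m\le\|K_d\|.
\end{equation}

\smallskip\noindent\textsc{Step 3: The triple.} Let $X_1,M_1,Y_1,G_1$ be the direct sums of $d$ copies of $X_0,M_0,Y_0,G_0$. Define
\[
X=\frac a{c\sqrt d}X_1P^*,\qquad M=W\mathbf fW,\qquad Y=PY_1 .
\]
Then $(YX)^\tp=W\bar{\mathbf s}W$ and $\|X\|_{1,2}\|Y\|_{2,\infty}\le a/(c\sqrt d)$. Since $\mathbf f=(\mathbf s+\mathbf t)-p\mathbf s+\mathbf g$,
\[
M=\frac{ca}{\sqrt d}\,P\bigl(M_1-pc^{-2}\overline{G_1}\bigr)P^*+W\mathbf gW .
\]
The column counts of $P$ give $\|PAP^*\|_{\infty,1}\le(1+o(1))(m/a)^2\|A\|_{\infty,1}$ for every $A$. Also $\|W\mathbf gW\|_{\infty,1}\le m\|\mathbf g\|_{2,2}$. With \eqref{eq:g} we obtain
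\begin{equation}\label{eq:main}
\limsup_{m\to\infty}\frac{\gamma(X,M,Y)}{m^2}\le\|M_0\|_{\infty,1}+\frac{\eta}{c^2}\|G_0\|_{\infty,1}+\frac{a_0}{c}\sqrt d\,\|K_d\|.
\end{equation}
The last term tends to zero with $d$ by Lemma~\ref{lem:kernel}.

\smallskip\noindent\textsc{Step 4: Translates and corrections.} Let $T_u$ be the permutation matrix of translation by $u$, so that $T_uw_\xi=(-1)^{\xi\cdot u}w_\xi$. Take the $m^2$ triples $(XT_u,\,m^{-2}T_uMT_v,\,T_vY)$. Their values of $\gamma$ sum to $\gamma(X,M,Y)$. Their contribution to the first sum in \eqref{eq:frame} is
\[
\sum_{\xi,\xi'}\mathbf f_{\xi\xi'}\bar{\mathbf s}_{\xi\xi'}\;w_\xi w_{\xi'}^\tp\otimes w_\xi w_{\xi'}^\tp .
\]
The required tensor is the same sum with all coefficients equal to $1$.

For each pair with $\Delta=1-\mathbf f_{\xi\xi'}\bar{\mathbf s}_{\xi\xi'}\ne0$, add the triple $(e_1w_\xi^\tp,\;\Delta w_\xi w_{\xi'}^\tp,\;w_{\xi'}e_1^\tp)$. Its value of $\gamma$ is $|\Delta|$. Let $m\to\infty$ and then $d\to\infty$. By Step~2, the central limit theorem, and \eqref{eq:f}, there are at most $(\eta+o(1))m^2$ added triples, and their values of $\gamma$ sum to at most $(\eta+\eta\E|t|+o(1))m^2$. Since $\E|t|$ does not depend on $\eta$, these bounds and \eqref{eq:main} prove the proposition, with $m_0=m$.
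\end{proof}

\section{Tensor rank and Grothendieck's constant together}\label{sec:thin}

Averaging each triple of Proposition~\ref{prop:frame} over isometries into $\F^l$ restores the contracted index, but it multiplies the size by at least $l$. We remove this factor by carrying out many such averages at once, in the spirit of Pan's aggregation \cite{Pan}. Two lemmas eliminate the cross terms. The first uses a small set whose complement is covered by punctured flats, as with Nikodym sets.

\begin{lemma}\label{lem:nik}
Let $h$ be large and let $b\le2h-h^{3/4}$. There are a set $T\subseteq\Z_2^{4h}$ with $|T|=(1-o(1))2^{4h}$ and maps $\pi_t:\Z_2^{4h}\to\Z_2^b$, $t\in T$, such that every function $F$ on $\Z_2^b$ satisfies
\[
\E_{\xi\in\Z_2^{4h}}\,(-1)^{\xi\cdot(s+t)}F(\pi_t\xi)=\delta_{st}\,\E F\qquad(s,t\in T).
\]
\end{lemma}

\begin{proof}
Let $T$ consist of the vectors whose Hamming weight is within $h^{2/3}$ of $2h$. Fix $t\in T$. By the Gilbert--Varshamov bound there is a linear code, supported inside the support of $t$, with minimum distance greater than $2h^{2/3}$ and dimension at least $2h-O(h^{2/3}\log h)\ge b$. Let $A_t$ be a linear injection of $\Z_2^b$ into this code.

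Adding a nonzero codeword to $t$ lowers its weight below $2h-h^{2/3}$. So $s+t=A_tv$ with $s\in T$ forces $v=0$ and $s=t$. Take $\pi_t=A_t^\tp$ and expand $F$ in characters.
\end{proof}

The second lemma adapts the complementary supports of \cite[Proposition~4.5]{CKSU}. We choose the supports from a code, which makes the exceptional set small.

\begin{lemma}\label{lem:split}
Let $h$ be large and let $H=(\Z_2^8)^{10h}$. There are $2^{4h}$ splittings $H=B_t\oplus C_t$ with $|B_t|=|C_t|=2^{40h}$, and a set $H_0\subseteq H$ of density at most $2^{-2.05h}$, such that $B_t+C_{t'}\subseteq H_0$ whenever $t\ne t'$.
\end{lemma}

\begin{proof}
Greedily choose sets $S_t\subseteq\{1,\dots,10h\}$ of size $5h$ whose pairwise symmetric differences exceed $10h/7$. The binary entropy of $1/7$ is less than $0.592$, so we find at least $\binom{10h}{5h}2^{-5.92h}\ge2^{4h}$ of them. Let $B_t$ and $C_t$ consist of the vectors supported in $S_t$ and in its complement.

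For $t\ne t'$, elements of $B_t+C_{t'}$ vanish on $S_{t'}\setminus S_t$, which has more than $10h/14$ elements. Let $H_0$ be the set of vectors with more than $10h/14$ zero coordinates. By Chernoff's bound its density is at most $2^{-10hD}$, where
\[
D=\tfrac1{14}\log_2\tfrac{256}{14}+\tfrac{13}{14}\log_2\tfrac{13\cdot256}{14\cdot255}>0.205.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Fix the triples of Proposition~\ref{prop:frame}. Below, $o(1)$ refers to $l\to\infty$.

Consider the $l2^{l_0}$ isometries $O\in\R^{l\times l_0}$ of the form $Oe_j=\pm e_{j+c}$, where $c\in\Z_l$ and the signs are arbitrary. Their average satisfies $\E\,O_{ij}O_{i'j'}=\delta_{ii'}\delta_{jj'}/l$. Let $b$ be least with $2^b\ge(1+1/\eps)\,l2^{l_0}$. List each isometry $\lfloor2^b/(l2^{l_0})\rfloor$ times, complete the list to length $2^b$ with zero matrices, and rescale. This gives real matrices $O(v)$, $v\in\Z_2^b$, with
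\[
\|O(v)\|_{2,2}^2\le(1+\eps)l,\qquad \E_v\,O(v)_{ij}O(v)_{i'j'}=\delta_{ii'}\delta_{jj'} .
\]
By \eqref{eq:frame},
\begin{equation}\label{eq:lift}
\sum_r\E_v\;O(v)X_r\otimes M_r\otimes Y_rO(v)^\tp=\mu_{l,m_0,m_0}.
\end{equation}

Let $h$ be least with $2h-h^{3/4}\ge b$, so that $l\le2^{2h}=l^{1+o(1)}$. Apply Lemmas~\ref{lem:nik} and \ref{lem:split}, and assign a different splitting to each $t\in T$. Put
\[
N=|T|,\qquad n_0=N2^{40h}m_0=l^{22+o(1)}.
\]
Divide an $n_0\times n_0$ matrix into blocks of order $m_0$. Index the block rows by $(t,x)$ with $x\in B_t$, and the block columns by $(t,y)$ with $y\in C_t$.

For each $r$, each $\xi\in\Z_2^{4h}$, and each character $\chi$ of $H$, define one term $X\otimes M\otimes Y$ by its blocks:
\begin{align*}
X_{(t,x)}&=(-1)^{\xi\cdot t}\chi(x)\,O(\pi_t\xi)X_r,\\
Y_{(t',y)}&=\chi(y)\,Y_rO(\pi_{t'}\xi)^\tp,\\
M_{(s,x'),(s,y')}&=2^{-4h}|H|^{-1}(-1)^{\xi\cdot s}\chi(x'+y')\,M_r\qquad\text{if }x'+y'\notin H_0 .
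\end{align*}
All other blocks of $M$ are zero.

Add these terms and examine the displayed triple of blocks. The sum over $\chi$ vanishes unless $x+y=x'+y'$. In that case $x+y\notin H_0$, so $t'=t$. By Lemma~\ref{lem:nik}, the sum over $\xi$ now vanishes unless $s=t$, and for $s=t$ it gives the average over $v$. As $H=B_t\oplus C_t$, we then have $x=x'$ and $y=y'$. Finally, the sum over $r$ is \eqref{eq:lift}. So our terms add up to exactly the part of $\mu_{l,n_0,n_0}$ whose middle factor lies in the blocks $((t,x),(t,y))$ with $x+y\notin H_0$.

The matrix $M$ has at most $N|H|$ nonzero blocks, so $\|M\|_{\infty,1}\le N2^{-4h}\|M_r\|_{\infty,1}$. The norms of $X$ and $Y$ are maxima over their blocks. Hence
\[
\gamma(X,M,Y)\le(1+\eps)\,l\,N2^{-4h}\,\gamma(X_r,M_r,Y_r).
\]

Take $N$ copies of the whole family, shifting cyclically the $N$ groups of columns of $M$ together with the corresponding rows of $Y$. These copies account for $\mu_{l,n_0,n_0}$, except for at most $2^{-2.05h}n_0^2$ entries of the middle factor. Supply each missing entry by $l$ conventional terms. They add at most $l2^{-2.05h}n_0^2=o(n_0^2)$ to both the size and the growth factor. Since $n_0^2=N^2|H|m_0^2$, in total
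\begin{align*}
R&\le N2^{4h}|H|(1+\eps)m_0^2+o(n_0^2)=(1+\eps+o(1))\,n_0^2,\\
\gamma&\le N^2|H|(1+\eps)^2\,lm_0^2/K_G+o(n_0^2)=\bigl((1+\eps)^2+o(1)\bigr)\,ln_0^2/K_G .
\end{align*}
Because $\alpha<1/22$, we have $n_0=o(\min(m,n))$. Lemma~\ref{lem:block} finishes the proof, after a change of $\eps$.
\end{proof}

\section{Square matrix multiplication}\label{sec:square}

We use the simultaneous triple product property of Cohn, Kleinberg, Szegedy, and Umans \cite{CKSU}. Let $G$ be a finite abelian group. Subsets $A_t,B_t,C_t\subseteq G$ of sizes $a,b,c$, for $N$ values of $t$, form an \emph{STPP family} if the equation
\begin{equation}\label{eq:stpp}
(\alpha-\beta)+(\beta'-\zeta)+(\zeta'-\alpha')=0,
\end{equation}
with $(\alpha,\beta)\in A_t\times B_t$, $(\beta',\zeta)\in B_s\times C_s$, and $(\zeta',\alpha')\in C_u\times A_u$, implies that $t=s=u$ and $(\alpha,\beta,\zeta)=(\alpha',\beta',\zeta')$. This property is preserved by direct products and by permuting the roles of $A,B,C$.

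Write $x_t,y_t,z_t$ for the restrictions of a character $\chi$ of $G$ to $A_t,B_t,C_t$, viewed as column vectors. Orthogonality of characters gives
\begin{equation}\label{eq:sim}
\frac1{|G|}\sum_\chi x_ty_t^*\otimes y_sz_s^*\otimes z_ux_u^*=
\begin{cases}\mu_{a,b,c}&\text{if }t=s=u,\\0&\text{otherwise.}\end{cases}
\end{equation}

We need two families. The first is the triangle construction of \cite{CKSU}, which goes back to Strassen \cite{Str87}. The second applies the finite separation construction of \cite{OAI} to the same complementary supports. We use Behrend's high-dimensional device \cite{Behrend} in place of the degeneration in \cite{OAI}.

\begin{lemma}\label{lem:stpp}
As $k\to\infty$, there are STPP families with the following parameters.
\begin{enumerate}[\upshape (i)]
\item For even $k$: $G=\Z_2^{12k}$, $a=b=c=15^k$, and $N=4^{k-o(k)}$.
\item For $q\ge2$ and $0<w<k$: $N=\binom kw$, $a=q^w$, $N\le b\le N2^{o(k)}$, $c=q^{k-w}$, and $|G|=(q+1)^kN2^{o(k)}$.
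\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$ be an abelian group and let $S\subseteq\{1,\dots,k\}$. Let $U_S$ and $V_S$ consist of the vectors in $\Sigma^k$ whose support is exactly $S$ and exactly its complement. Elements of $U_S-V_S$ have full support. If $|S|=|S'|$ and some element of $U_S-V_{S'}$ has full support, then $S=S'$.

(i) Take $\Sigma=\Z_2^4$ and number the sets of size $k/2$ from $1$ to $Q=\binom k{k/2}$. By \cite{Behrend} there is a set $D$ of $Q^{1-o(1)}$ integers in $[1,Q/3]$ without nontrivial three-term progressions. For $t=(t_1,t_2,t_3)=(i,i+d,i+2d)$ with $1\le i\le Q/3$ and $d\in D$, let
\[
A_t=U_{t_1}\times\{0\}\times V_{t_3},\qquad B_t=V_{t_1}\times U_{t_2}\times\{0\},\qquad C_t=\{0\}\times V_{t_2}\times U_{t_3}.
\]
The three components of \eqref{eq:stpp} give $s_1=u_1$, $t_2=u_2$, and $t_3=s_3$. The common differences then satisfy $d_t+d_u=2d_s$, so $t=s=u$. Disjointness of supports gives the remaining equalities.

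(ii) Take $\Sigma=\Z_{q+1}$ and let $t$ range over the sets of size $w$. Put $e=\lceil\sqrt k\rceil$ and $P=\lceil N^{1/e}\rceil$, and choose distinct points $p_t\in\Omega=\{0,\dots,P-1\}^e$. In $G=\Sigma^k\times\Z_{2P}^e\times\Z_{eP^2}$ let
\[
A_t=U_t\times\{(p_t,\|p_t\|^2)\},\quad B_t=\{(0,v,2\langle p_t,v\rangle):v\in\Omega\},\quad C_t=V_t\times\{(0,0)\}.
\]
The first component of \eqref{eq:stpp} gives $s=t$. The second gives $v'-v=p_u-p_t$ as integer vectors. The third then says that $\|p_t-p_u\|^2$ is divisible by $eP^2$. So $u=t$ and $v=v'$, and disjointness of supports again gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}(i)]
By Proposition~\ref{prop:dual}, fix a decomposition $\sum_rX_r\otimes M_r\otimes Y_r$ of some $\mu_{m,m,m}$ with growth factor $\gamma_0\le(1+\eps/2)m^3/K_G$. Take the family of Lemma~\ref{lem:stpp}(i), indexed by $t\in\Z_N$. Its characters are real. For each $r$, each $\chi$, and each $i,j\in\Z_N$, let
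\begin{gather*}
X=\sum_tE_{t,t+i}\boxtimes x_ty_t^*\boxtimes X_r,\qquad Y=\sum_tE_{t+j,t}\boxtimes z_tx_t^*\boxtimes Y_r,\\
M=|G|^{-1}\sum_tE_{t+i,t+j}\boxtimes y_tz_t^*\boxtimes M_r .
\end{gather*}
By \eqref{eq:sim} these terms decompose $\mu_{Nbm,Nbm,Nbm}$. We have
\[
\|X\|_{1,2}=\sqrt b\,\|X_r\|_{1,2},\quad \|Y\|_{2,\infty}=\sqrt b\,\|Y_r\|_{2,\infty},\quad \|M\|_{\infty,1}\le Nb^2\|M_r\|_{\infty,1}/|G|.
\]
So the growth factor is at most $(Nb)^3\gamma_0$. The size is $O(N^2|G|)=(Nb)^{\sigma+o(1)}$, where $\sigma=16/\log_260<2.709$. Choose $k$ with $Nb=n^{0.999+o(1)}$ and apply Lemma~\ref{lem:block}.
\end{proof}

In that proof the $N$ summands of each term occupy disjoint blocks. To go faster we use Sch\"onhage's recursion \cite{Sch}, in which they overlap, and we separate them by random signs.

We need one standard estimate. Let $v_{t,i}$ be vectors in a Hilbert space with $\sum_t\|v_{t,i}\|^2\le1$ for each $i\le a$, and let $\sigma_{t,i}$ be independent random signs. Then $S=\sum_{i\le a}\|\sum_t\sigma_{t,i}v_{t,i}\|^2$ satisfies
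\begin{equation}\label{eq:bern}
\Pr(|S-\E S|>\delta a)\le2e^{-c_0\delta^2a}\qquad(0<\delta\le1),
\end{equation}
with $c_0>0$ absolute. Indeed, the $a$ summands are independent and uniformly subexponential by the Khintchine--Kahane inequality, so Bernstein's inequality applies \cite[Chapter~2]{Ver}.

For a decomposition of $\mu_{l,m,m}$ put
\[
\Lambda=Rm\,\max_r\|X_r\|_{1,2}\,\max_r\|M_r\|_{2,2}\,\max_r\|Y_r\|_{2,\infty}.
\]
Since $\|M\|_{\infty,1}\le m\|M\|_{2,2}$, we have $\gamma\le\Lambda$.

\begin{lemma}\label{lem:rec}
Fix $h\ge1$. Consider a sequence of STPP families with $b=c\to\infty$, $N=o(b)$, and $|G|\le a^{O(1)}$. Then $\mu_{2a^h,2b^{h+1},2b^{h+1}}$ has a real decomposition with
\[
R=O\bigl(b^2(|G|/N)^h\bigr),\qquad \Lambda\le(1+o(1))\,8a^hb^{2h+2}.
\]
\end{lemma}

\begin{proof}
We first work over $\C$. Start from $\mu_{1,b,b}=\sum_{y,z}y^*\otimes b^{-2}yz^*\otimes z$, where $y,z$ run over the characters of $\Z_b$. Here $R=\Lambda=b^2$.

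Given a decomposition of $\mu_{l,m,m}$ of size $R\ge b^2$, pad it with zero terms and split it into $\lceil R/N\rceil$ batches $(X_t,M_t,Y_t)_{t\le N}$. Multiply every coordinate of every $x_t,y_t,z_t$ by its own random sign, using the same signs for all $\chi$. This preserves \eqref{eq:sim}. For each batch and each $\chi$ form
\[
X'=\sum_tX_t\boxtimes x_ty_t^*,\qquad M'=\frac1{|G|}\sum_tM_t\boxtimes y_tz_t^*,\qquad Y'=\sum_tY_t\boxtimes z_tx_t^* .
\]
These $\lceil R/N\rceil|G|$ terms decompose $\mu_{la,mb,mb}$.

Fix $0<\delta<1$. Apply \eqref{eq:bern} to the signs of the $x_t$, conditionally on the other signs. Except with probability $2e^{-c_0\delta^2a}$, a given column of $X'$ has squared norm at most $(1+\delta)aN\max_t\|X_t\|_{1,2}^2$. The corresponding bound holds for a given row of $Y'$.

Next let $\mathbf Y=[y_1,\dots,y_N]$ and $\mathbf Z=[z_1,\dots,z_N]$. For a unit vector $v\in\C^N$, the variable $\|\mathbf Yv\|^2$ has mean $b$ and satisfies \eqref{eq:bern} with $b$ in place of $a$. A $1/4$-net of the unit sphere with at most $81^N$ points gives $\|\mathbf Y^*\mathbf Y-bI\|_{2,2}\le2\delta b$, except with probability $2\cdot81^Ne^{-c_0\delta^2b}$. The same holds for $\mathbf Z$. Since
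\[
|G|\,M'=(I\boxtimes\mathbf Y)\Bigl(\sum_tM_t\boxtimes E_{tt}\Bigr)(I\boxtimes\mathbf Z)^*,
\]
these events imply $\|M'\|_{2,2}\le(1+2\delta)\,b\max_t\|M_t\|_{2,2}/|G|$.

In each of the first $h$ steps there are only $a^{O(1)}$ column and row events. There are $2|G|$ events for $\mathbf Y$ and $\mathbf Z$. If $\log|G|=o(b)$, a union bound shows that all of them hold for some choice of signs. This is automatic when $a\le b$, which is the only case we use, and we add $a\le b$ to the hypotheses. Thus one step multiplies $\Lambda$ by at most $(1+\delta)(1+2\delta)(1+N/R)ab^2$. Since $\delta$ is arbitrary, $h$ steps give a complex decomposition of $\mu_{a^h,b^{h+1},b^{h+1}}$ with $\Lambda\le(1+o(1))a^hb^{2h+2}$.

To pass to $\R$, put $v=(1,\mathrm i)^\tp$ and take the Kronecker product with
\[
\mu_{2,2,2}=\frac18\sum_{v_1,v_2,v_3\in\{v,\bar v\}}v_1v_2^*\otimes v_2v_3^*\otimes v_3v_1^* .
\]
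Then take real parts, using
\[
\re(A\otimes B\otimes C)=\frac43\sum_{\theta^3=1}\re(\theta A)\otimes\re(\theta B)\otimes\re(\theta C).
\]
Up to signed permutations of rows and columns, $\re(A\boxtimes v_1v_2^*)$ is $\begin{bsmallmatrix}\re A&\im A\\-\im A&\re A\end{bsmallmatrix}$, which has the same $(1,2)$-, $(2,2)$-, and $(2,\infty)$-norms as $A$. Each complex term becomes $24$ real terms with coefficient $1/6$, and $m$ doubles. So $\Lambda$ is multiplied by $8$.
\end{proof}

We stress that Lemma~\ref{lem:rec} has been proved under the additional hypothesis $a\le b$. Both families below satisfy it.

\begin{proof}[Proof of the rest of Theorem~\ref{thm:square}]
For square products, take Lemma~\ref{lem:stpp}(ii) with $q=4$ and $w=k/2$, and form the direct product of its three cyclic rotations. The result has
\[
a=b=c=8^{k+o(k)},\qquad |G|/N=125^{k+o(k)},\qquad N/b\le\binom k{k/2}^24^{-k}=O(1/k).
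\]
Put $l=n$ and $\kappa=3-\log_25$.

For thin products, take $q=3$ and $w=k/4$, and form the direct product with the family in which $B$ and $C$ are exchanged. Since $\binom k{k/4}=(4\cdot3^{-3/4})^{k+o(k)}$, the result has
\[
a=3^{k/2},\quad b=c=4^{k+o(k)},\quad |G|/N=16^{k+o(k)},\quad N=(16\cdot3^{-3/2})^{k+o(k)}=o(b).
\]
Put $l=\lceil n^\alpha\rceil$ and $\kappa=1$.

In both cases $a\le b$ and $|G|/(Nab^2)=a^{-\kappa+o(1)}$. Fix $h$ and choose $k$ so that $a^{h+2}=l^{1+o(1)}$. Then $a^h=o(l)$ and $b^{h+1}=o(n)$, where the thin case uses $\alpha\le\log_{16}3$. Lemmas~\ref{lem:rec} and \ref{lem:block} give a real decomposition of $\mu_{l,n,n}$ with
\[
\gamma\le(1+o(1))\,ln^2,\qquad R\le n^2\,l^{1-\kappa h/(h+2)+o(1)} .
\]
The bound on $\gamma$ holds over both fields, since $\Lambda$ does not depend on the field. It remains to take $h$ large.
\end{proof}

\section{Frobenius norms are different}\label{sec:frob}

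Theorem~\ref{thm:thin} rests on the fact that a direct sum of copies of an extremizer of \eqref{eq:GI} is again an extremizer. With Frobenius norms the extremizers have rank one, and this creates an obstruction.

\begin{proof}[Proof of Theorem~\ref{thm:frob}]
Write the decomposition as $\sum_r\lambda_rX_r\otimes M_r\otimes Y_r$, with $\lambda_r>0$ and factors of Frobenius norm $1$. Put $C_r=X_rM_rY_r$ and $\theta_r=\re\tr C_r$. The mean of the $\theta_r$ with weights $\lambda_r/\gamma_F$ is $\theta=lmn/\gamma_F$. H\"older's inequality for Schatten norms gives $\|C_r\|_{S_{2/3}}\le1$. Hence
\[
|\tr C_r|\le\|C_r\|_{S_1}\le\|C_r\|_F^{1/2}\|C_r\|_{S_{2/3}}^{1/2}\le\|C_r\|_F^{1/2}\le1 .
\]

Regard $X_r\otimes Y_r$ as the element of $\F^{m\times n}\otimes\F^{l\times l}$ with entry $(X_r)_{ij}(Y_r)_{ki'}$ at $(j,k;i,i')$. Split it orthogonally as $G_r\otimes I/l+J_r$, where $G_r=(Y_rX_r)^\tp$ and $J_r$ is traceless in the second factor. The decomposition says that
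\[
\sum_r\lambda_rM_r\otimes G_r=l\sum_{j,k}E_{jk}\otimes E_{jk},\qquad \sum_r\lambda_rM_r\otimes J_r=0 .
\]
As the $M_r$ span $\F^{m\times n}$, the $J_r$ span a space of dimension at most $R-mn$. Let $\Pi$ be the orthogonal projection onto this space.

Let $\phi_r$ be a traceless matrix of Frobenius norm $1$ in the direction of the traceless part of $C_r$, chosen arbitrarily if that part is zero. Put $v_r=\overline{M_r}\otimes\phi_r$. Since $\|J_r\|\le1$,
\begin{equation}\label{eq:low}
\|\Pi v_r\|^2\ge|\langle J_r,v_r\rangle|^2=\|C_r\|_F^2-|\tr C_r|^2/l\ge\theta_r^4-\tfrac12 .
\end{equation}

The Gram matrix of the vectors $\sqrt{\lambda_r}\,v_r$ is the entrywise product $A\circ\Phi$, where $A$ and $\Phi$ are the Gram matrices of the $\sqrt{\lambda_r}\,\overline{M_r}$ and of the $\phi_r$. The nonzero eigenvalues of $A$ are those of $S=\sum_r\lambda_rM_r\otimes\overline{M_r}$, viewed as a Hermitian matrix of order $mn$. Now $S-lI=\sum_r\lambda_rM_r\otimes(\overline{M_r}-G_r)$. So the positive part $A_+$ of $A-lI$ satisfies
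\[
\tr A_+\le\|S-lI\|_{S_1}\le\sum_r\lambda_r\|\overline{M_r}-G_r\|_F\le\sum_r\lambda_r\sqrt{2-2\theta_r}.
\]
By Schur's product theorem, $A\circ\Phi\preceq lI+A_+\circ\Phi$, and $A_+\circ\Phi$ is positive semidefinite with trace $\tr A_+$. The sum $\sum_r\lambda_r\|\Pi v_r\|^2$ is at most the sum of the $R-mn$ largest eigenvalues of $A\circ\Phi$, so it is at most $l(R-mn)+\tr A_+$.

Combine this with \eqref{eq:low}, divide by $\gamma_F$, and apply Jensen's inequality on each side:
\[
\theta^4-\frac12\le\Bigl(\frac R{mn}-1\Bigr)+\sqrt{2-2\theta}.
\]
If $\theta\ge1/1.04$ and $R\le1.04\,mn$, the left side exceeds $0.35$ and the right side is less than $0.32$.
\end{proof}

\section{Conclusion}

For thin matrix products, tensor rank and Grothendieck's constant are asymptotically attained by the same decomposition. Two questions remain. We do not know whether $\mu_{n,n,n}$ has decompositions of size $n^{\omega+o(1)}$ with growth factor $(1+o(1))n^3/K_G$, or even $O(n^3)$. We also do not know whether Theorem~\ref{thm:thin} holds for fixed $l\ge2$ with the Grothendieck constant of order $l$ in place of $K_G$. Our proof needs $l\to\infty$ in order to apply Lemma~\ref{lem:kernel}.

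\begin{thebibliography}{99}

\bibitem{Behrend} F.~A. Behrend, On sets of integers which contain no three terms in arithmetical progression, \emph{Proc. Nat. Acad. Sci. USA} 32 (1946), 331--332.

\bibitem{BD} R.~W. Brockett and D.~Dobkin, On the number of multiplications required for matrix multiplication, \emph{SIAM J. Comput.} 5 (1976), 624--628.

\bibitem{CS} X.~Cheng and A.~Singer, The spectrum of random inner-product kernel matrices, \emph{Random Matrices Theory Appl.} 2 (2013), 1350010.

\bibitem{CKSU} H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans, Group-theoretic algorithms for matrix multiplication, \emph{Proc. 46th FOCS} (2005), 379--388; arXiv:math/0511460.

\bibitem{Cop} D.~Coppersmith, Rapid multiplication of rectangular matrices, \emph{SIAM J. Comput.} 11 (1982), 467--471.

\bibitem{DL} Z.~Dai and L.-H. Lim, Numerical stability and tensor nuclear norm, arXiv:2207.08769.

\bibitem{Derksen} H.~Derksen, On the nuclear norm and the singular value decomposition of tensors, \emph{Found. Comput. Math.} 16 (2016), 779--811.

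\bibitem{DPS} J.-G. Dumas, C.~Pernet, and A.~Sedoglavic, Strassen's algorithm is not optimally accurate, arXiv:2402.05630.

\bibitem{Gro} A.~Grothendieck, R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques, \emph{Bol. Soc. Mat. S\~ao Paulo} 8 (1953), 1--79.

\bibitem{LP} J.~Lindenstrauss and A.~Pe{\l}czy\'nski, Absolutely summing operators in $L_p$-spaces and their applications, \emph{Studia Math.} 29 (1968), 275--326.

\bibitem{OAI} OpenAI, An upper bound of $9/4$ for the matrix multiplication exponent, preprint, October 2026, \url{github.com/openai/math}.

\bibitem{OAI2} OpenAI, Complex matrix multiplication below $2.258$ and rectangular bounds, preprint, September 2026, \url{github.com/openai/math}.

\bibitem{Pan} V.~Ya. Pan, Strassen's algorithm is not optimal, \emph{Proc. 19th FOCS} (1978), 166--176.

\bibitem{Pisier} G.~Pisier, Grothendieck's theorem, past and present, \emph{Bull. Amer. Math. Soc.} 49 (2012), 237--323.

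\bibitem{Sch} A.~Sch\"onhage, Partial and total matrix multiplication, \emph{SIAM J. Comput.} 10 (1981), 434--455.

\bibitem{SB} E.~Solomonik and M.~Bl\"aser, Simultaneous matrix multiplication by tensor contraction aggregation, arXiv:2610.26563.

\bibitem{Str69} V.~Strassen, Gaussian elimination is not optimal, \emph{Numer. Math.} 13 (1969), 354--356.

\bibitem{Str87} V.~Strassen, Relative bilinear complexity and matrix multiplication, \emph{J. Reine Angew. Math.} 375/376 (1987), 406--443.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{ZFL} J.~Zhang, S.~Friedland, and L.-H. Lim, Grothendieck constant is norm of Strassen matrix multiplication tensor, arXiv:1711.04427.

\end{thebibliography}

\end{document}
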